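\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lacasse's identity for algebraic statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Combinatorial identities, multinomial sums, maximum likelihood degree, hyperplane arrangements, PAC-Bayesian machine learning.}

\begin{abstract}
Younsi and Lacasse gave single-sum formulas for two constants from PAC-Bayesian learning and proved that $\xi_2(m)=\xi(m)+m$. These constants are sums of maximal likelihoods on a segment and on a triangle. We extend their theorem from simplices to algebraic statistical models of any dimension and degree, by summing over all critical points of the likelihood. The only hypothesis holds after a generic rescaling of the coordinates. As an application, we evaluate sums of true likelihood maxima attached to real hyperplane arrangements and to finite reflection groups.
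\end{abstract}

\maketitle

\section{PAC-Bayes constants as sums of likelihoods.}
\label{sec1}

For a vector $v$, let $v_+$ be the sum of its coordinates. For a vector $k$ of non-negative integers with $k_+=m\ge1$, write $p^k=\prod p_i^{k_i}$, $k!=\prod k_i!$ and $\binom{m}{k}=m!/k!$, with $0^0=1$. The \textit{Shtarkov sum} \cite{SHT} of a set $P$ of probability vectors is
$$S_P(m):=\sum_{k_+=m}\binom{m}{k}\sup_{p\in P}p^k.$$
If $k$ records a sample of size $m$ from a distribution $p_0$ of full support, then $S_P(m)$ is the expectation of the largest likelihood ratio $\sup_{p \in P} p^k/p_0^k$. For the whole simplex on $a+1$ letters we get
$$\xi_a(m):=\sum_{k_0+\dots+k_a=m}\binom{m}{k}\left(\frac{k}{m}\right)^k.$$
The constant $\xi:=\xi_1$ enters the PAC-Bayes theorem of \cite{GLL}, and $\xi_2$ enters the bounds for majority votes in \cite{GLLMR} and \cite{LAC}.

Younsi and Lacasse \cite{YL} proved that
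\begin{equation}
\label{eqYL}
\xi(m)=\sum_{j=0}^m\frac{m!}{(m-j)!\,m^j},\qquad
\xi_2(m)=\sum_{j=0}^m\frac{(j+1)\,m!}{(m-j)!\,m^j}=\xi(m)+m.
\end{equation}
The last equality had been conjectured in \cite{LAC}, and has other proofs in \cite{CPY}, \cite{GES}, \cite{PRO}, \cite{SUN}. Simplices of higher dimension are also understood. A single sum for $\xi_a$ follows from the identities of Abel and Hurwitz \cite{RIO}, \cite{PIT}; see also \cite{GR}. Kontkanen and Myllym\"aki \cite{KM} had already found the recurrence $\xi_{a+1}=\xi_a+(m/a)\,\xi_{a-1}$ in 2007.

On a simplex, the likelihood has the single, explicit critical point $k/m$. On other models it usually has several, and they are algebraic functions of $k$. We show that formulas like (\ref{eqYL}) nevertheless persist.

\section{An identity for algebraic models.}
\label{sec2}

Let $n\ge2$ and $H:=\{p\in\CC^n: p_+=1\}$. A \textit{model} is an irreducible closed algebraic subvariety $X\subset H$ that lies in no coordinate hyperplane. It may be singular. Let $d$ be its dimension, let $\hX$ be the closure of the cone $\CC X$, and let $\hX^\circ$ be the set of smooth points of $\hX$ with no zero coordinate.

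For $u\in H$, let $\Crit(u)$ be the set of $p\in X\cap \hX^\circ$ at which the form $\sum u_i\,dp_i/p_i$ vanishes on $T_pX$. For generic $u$ this set has a fixed finite cardinality $N$, the \textit{maximum likelihood (ML) degree} of $X$ \cite{HS}.

Write $\star$ for the coordinatewise product. A \textit{rescaling} of $X$ is a model of the form $H\cap(c\star\hX)$ with $c\in(\CC^*)^n$. We call $X$ \textit{nondegenerate} if no rescaling has a larger ML degree. We shall see that a generic rescaling of any model is nondegenerate. We shall also see that for nondegenerate $X$ the multiset $\Crit(u)$ extends continuously from generic $u$ to all $u\in H$. Using this extension, we define
$$\xi_X(m):=\sum_{k_+=m}\binom{m}{k}\sum_{p\in\Crit(k/m)}p^k.$$
In particular, $\xi_H=\xi_{n-1}$.

The formula for $\xi_X$ involves $d+1$ integers. For $p\in\hX^\circ$, put
$$W_p:=\Big\{w\in\CC^n:\ \sum_i w_iv_i/p_i=0\ \text{ for all } v\in T_p\hX\Big\},$$
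and let $C$ be the closure of $C^\circ:=\{(p,w):p\in\hX^\circ,\ w\in W_p\}$. The variety $C$ is irreducible of dimension $n$, and is invariant under separate scalings of $p$ and $w$. If $X\neq H$, it defines a variety $[C]\subset\PP^{n-1}\times\PP^{n-1}$ of dimension $n-2$. The \textit{bidegree} $\delta_a$ is the number of points of $[C]$ with $p$ on $a$ generic hyperplanes and $w$ on $n-2-a$ generic hyperplanes. Thus $\delta_d=\deg X$, and $\delta_a=0$ for $a>d$. If $X=H$, we set $\delta_d=1$ and $\delta_a=0$ otherwise. Finally, define $\tau_j$ by
$$\sum_{j\ge0}\tau_jz^j=\sum_{a=0}^d\frac{\delta_a}{(1-z)^a}.$$

A model is \textit{toric} if $\hX$ is the closure of a coset of a subtorus of $(\CC^*)^n$. Toric models are the discrete exponential families of algebraic statistics.

\begin{theorem}
\label{thmA}
Let $X$ be a model of dimension $d$, and let $m\ge1$.
\begin{enumerate}[\upshape(i)]
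\item If $X$ is nondegenerate, then
$$\xi_X(m)=\sum_{j=0}^m\tau_j\frac{m!}{(m-j)!\,m^j}=\sum_{a=0}^d\delta_a\,\xi_a(m).$$
\item If $X$ is nondegenerate, then $\xi_X(m)\le N\xi_d(m)$, with equality if and only if $X$ is toric.
\item For $\alpha\in\CC^n$ and $y\in\CC^m$ with $\alpha_++y_+=1$, and for $x\in\{1,\dots,n\}^m$, define $u(x)\in H$ by $u(x)_i=\alpha_i+\sum_{t:\,x_t=i}y_t$. Let $e_j$ be the $j$-th elementary symmetric polynomial. Then
\begin{equation}
\label{eqHur}
\sum_{x}\ \sum_{p\in\Crit(u(x))}p_{x_1}\cdots p_{x_m}=\sum_{j=0}^m\tau_j\,j!\,e_j(y)
\end{equation}
holds for generic $(\alpha,y)$ if and only if $X$ is nondegenerate. In that case it holds for all $(\alpha,y)$.
\end{enumerate}
\end{theorem}

The terms of $\xi_X$ are complex in general. Our second theorem concerns true Shtarkov sums, and needs no genericity.

Let $L\subset\RR^n$ be a subspace of dimension $d+1$ in which the equations $q_i=0$ define $n$ distinct hyperplanes. Every essential central real arrangement arises in this way. Let $\chi$ be the characteristic polynomial of the arrangement, and define $b_a$ by
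$$(-1)^{d+1}\chi(1-z)=\sum_{a=0}^db_az^{a+1}.$$
Each region $R$ of the arrangement gives a set of probability vectors
$$P(R):=\{(q_1^2,\dots,q_n^2):q\in R,\ |q|=1\}.$$

\begin{theorem}
\label{thmB}
For every such $L$ and every $m\ge1$,
$$\sum_R S_{P(R)}(m)=\sum_{a=0}^d2^{a+1}b_a\,\xi_a(m).$$
In particular, let $\Gamma$ be an essential finite reflection group on $\RR^{d+1}$, with positive roots $\beta_1,\dots,\beta_n$ and exponents $\mu_0,\dots,\mu_d$. Let $P(\Gamma)$ consist of the probability vectors proportional to $(\langle\beta_i,v\rangle^2)_i$, with $v$ in a fixed chamber. Then
$$S_{P(\Gamma)}(m)=\sum_{a=0}^d\rho_a\,\xi_a(m),\qquad\text{where}\qquad\sum_{a=0}^d\rho_az^{a+1}=\prod_{j=0}^d\frac{2z+\mu_j-1}{\mu_j+1}.$$
\end{theorem}

The results recalled in Section \ref{sec1} all concern $X=H$, or equivalently $L=\RR^n$. In that case (\ref{eqHur}) is a Hurwitz multinomial identity. To our knowledge, the extension to general models is new.

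The geometric objects are not new. Varieties of critical points and their bidegrees are studied in \cite{DGS}, \cite{HUH}, \cite{HS}, \cite{MRWW}. The nondegenerate toric models are those whose principal $A$-determinant does not vanish \cite{ABB}. Lemma \ref{lem1} below is patterned on that result and on its analogue for the Euclidean distance \cite{DHOST}. The sets $P(R)$ make up the squared linear models of Friedman, Sturmfels and Wiesmann \cite{FSW}, who showed that the critical points are real and correspond to the regions. These works count or locate critical points, whereas we sum the critical values. Theorem \ref{thmB} may be compared with the formula of Klivans and Swartz \cite{KS}, which sums the projection volumes of the regions.

Our proof computes the trace of one operator in two ways. It borrows the triangular form of the Bernstein operator \cite{CW}, Bott's argument with a holomorphic vector field \cite{BOT}, and Rossmann's use of Gaussian integrals to compute multiplicities of cones \cite{ROS}.

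\section{Proofs of Theorems \ref{thmA} and \ref{thmB}}

\subsection{A formulation in terms of traces.}

Define
$$\Phi:C\to\CC^n,\qquad \Phi(p,w)=p+w.$$
Since $p\in T_p\hX$, we have $w_+=0$ on $C$. For $p\in X\cap\hX^\circ$ we have $T_p\hX=T_pX\oplus\CC p$, so $p$ is critical for $u\in H$ exactly when $u-p\in W_p$. A proper closed subcone of $C$, such as $C\setminus C^\circ$, has dimension less than $n$. It therefore misses the fibre over a generic $u\in H$. Hence
\begin{equation}
\label{eqfibre}
\Phi^{-1}(u)=\{(p,u-p):p\in\Crit(u)\}\qquad(u\in H\text{ generic}).
\end{equation}

Let $\deg C$ be the degree of the projective variety $\PP C\subset\PP^{2n-1}$. Rescaling by $c$ replaces $C$ by $\{(c\star p,w):(p,w)\in C\}$, so it changes neither $\deg C$ nor the $\delta_a$.

\begin{lemma}
\label{lem1}
We have $N\le\deg C$, with equality if and only if $\Phi^{-1}(0)=\{0\}$. Equality holds after a generic rescaling.
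\end{lemma}

Thus $X$ is nondegenerate if and only if $\Phi^{-1}(0)=\{0\}$. Suppose that this holds. Since $C$ is a cone and $\Phi$ is linear, $\Phi$ is then a finite morphism. For a polynomial $g$ and generic $u\in\CC^n$, put
$$(\cT g)(u):=\sum_{(p,w)\in\Phi^{-1}(u)}g(p).$$
This is the field trace of an element integral over $\CC[u_1,\dots,u_n]$, so it is a polynomial. By homogeneity, $\cT$ preserves the space $\cH_j$ of homogeneous polynomials of degree $j$.

The fibres of $\Phi$ are locally bounded, and a finite multiset is determined by the sums of all polynomials over it. So $\Crit(u)$ extends continuously to $H$, as claimed in Section \ref{sec2}, and $(\cT g)(u)=\sum_{p\in\Crit(u)}g(p)$ for every $u\in H$.

The main step is the following lemma.

\begin{lemma}
\label{lem2}
If $X$ is nondegenerate, then
$$\sum_{j\ge0}\tr(\cT|\cH_j)\,z^j=\sum_{a=0}^d\frac{\delta_a}{(1-z)^{a+1}}.$$
\end{lemma}

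The constant terms give $N=\sum\delta_a$. Applying this to a generic rescaling, we obtain
\begin{equation}
\label{eqdeg}
\deg C=\delta_0+\dots+\delta_d\qquad\text{for every model.}
\end{equation}

We first deduce Theorem \ref{thmA} from the two lemmas.

\begin{proof}[Proof of Theorem \ref{thmA}]
We begin with (iii). Suppose that $X$ is nondegenerate. Let $\cP_j$ be the space of polynomial functions on $H$ of degree at most $j$, with $\cP_{-1}=0$. The formula $(\cT g)(u)=\sum_{p\in\Crit(u)}g(p)$ defines $\cT$ on functions on $H$. Restriction is an isomorphism $\cH_j\to\cP_j$ that commutes with $\cT$. Hence $\cT$ preserves each $\cP_j$, and by Lemma \ref{lem2} its trace on $\cP_j/\cP_{j-1}$ is $\tau_j$.

Define a Bernstein-type operator on $\cP_m$ by
$$(\cB g)(p):=\sum_xg(u(x))\,p_{x_1}\cdots p_{x_m}.$$
Then $\cT\cB$ is the sum over $x$ of the operators $g\mapsto g(u(x))\,\cT(p_{x_1}\cdots p_{x_m})$, which have rank at most one. Its trace is therefore the left side of (\ref{eqHur}).

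Now let $\lambda(p)=\sum\lambda_ip_i$ be a linear form, let $j\le m$, and expand
$$\lambda(u(x))^j=\Big(\lambda(\alpha)+\sum_{t=1}^my_t\lambda_{x_t}\Big)^j.$$
Multiply by $p_{x_1}\cdots p_{x_m}$ and sum over $x$. Since $p_+=1$, a term that involves $r$ distinct indices $t$ contributes an element of $\cP_r$. The terms with $r=j$ contribute $j!\,e_j(y)\lambda(p)^j$ in total. The powers $\lambda^j$ span $\cP_j$, so $\cB$ preserves $\cP_j$ and acts on $\cP_j/\cP_{j-1}$ as the scalar $j!\,e_j(y)$. Thus $\tr(\cT\cB)=\sum_j\tau_j\,j!\,e_j(y)$, which proves (\ref{eqHur}).

Conversely, suppose that (\ref{eqHur}) holds generically for some model $X$. By (\ref{eqfibre}), each inner sum on the left is a rational function of $u(x)$. Fix a generic point $\alpha_0\in H$ and let $(\alpha,y)\to(\alpha_0,0)$. The left side tends to $\sum_{p\in\Crit(\alpha_0)}p_+^m=N$. The right side tends to $\tau_0$, which equals $\deg C$ by (\ref{eqdeg}). So $X$ is nondegenerate by Lemma \ref{lem1}.

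For (i), take $\alpha=0$ and $y_t=1/m$ in (\ref{eqHur}). This gives the first equality. For a full simplex, that equality reads
$$\xi_a(m)=\sum_{j=0}^m\frac{m!}{(m-j)!\,m^j}\,[z^j](1-z)^{-a},$$
which is also true for $a=0$. The second equality follows by linearity.

For (ii), note that $N=\sum\delta_a$ and that $\xi_a(m)<\xi_d(m)$ for $a<d$. So the inequality holds, with equality exactly when $\delta_a=0$ for all $a<d$. We may assume $X\ne H$. If $X$ is toric, then $W_p$ is a fixed subspace $W$. Then $[C]=\PP\hX\times\PP W$, and only $\delta_d$ is nonzero.

Conversely, suppose that only $\delta_d$ is nonzero. Let $Z$ be the image of $[C]$ in the second factor, and write $\dim Z=n-2-a$. Then $n-2-a$ generic hyperplanes in $w$ cut $[C]$ in a nonempty finite union of fibres of dimension $a$. Hence $\delta_a>0$, and so $a=d$. The irreducible variety $Z$ thus has the same dimension as each $\PP W_p\subset Z$, which means that $W_p$ is a fixed subspace $W$.

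The functions $\sum w_i\log p_i$, $w\in W$, are now locally constant on $\hX^\circ$. Comparing dimensions, $\hX$ agrees near a point $p\in \hX^\circ$ with $p\star\exp(W^\perp)$, where $W^\perp$ is the annihilator of $W$. By analytic continuation and irreducibility, $\hX$ is the Zariski closure of $p\star\exp(W^\perp)$. The Zariski closure of a connected subgroup of $(\CC^*)^n$ is a subtorus, so $X$ is toric.
\end{proof}

\subsection{Proof of Lemma \ref{lem1}.}

We use B\'ezout's inequality in the following form \cite[Example 12.3.1]{FUL}: the intersection of an irreducible projective variety $Y$ with a linear subspace has at most $\deg Y$ irreducible components.

\begin{proof}
Let $\Lambda=\{p+w=0\}\subset\PP^{2n-1}$. If $\PP C$ misses $\Lambda$, then projection from $\Lambda$ is a finite morphism $\PP C\to\PP^{n-1}$ of degree $\deg C$. So $N=\deg C$ by (\ref{eqfibre}). If $\PP C$ meets $\Lambda$, then for generic $u$ the subspace $\{p+w\in\CC u\}$ meets $\PP C$ in the nonempty set $\PP C\cap\Lambda$ and in $N$ further points. So $N<\deg C$.

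It remains to show that, for generic $c$, no nonzero $(p,w)\in C$ satisfies $c\star p+w=0$. For such a pair, $p$ and $w$ have the same nonempty support $I$. Let $Z$ be an irreducible component of the locally closed set of points of $C$ at which both supports equal $I$. Define $\phi:Z\to(\CC^*)^I$ by $\phi_i=-w_i/p_i$. There are finitely many choices of $I$ and $Z$, so it is enough to prove that $\phi$ is not dominant.

By the definition of $W_p$, the form $\sum_{i=1}^n w_i\,dp_i/p_i$ vanishes on $C^\circ$. We claim that
\begin{equation}
\label{eqiso}
\sum_{i\in I}w_i\,\frac{dp_i}{p_i}=0\quad\text{on a dense open subset of }Z.
\end{equation}
This is clear if $Z$ is dense in $C$. Otherwise, take a resolution of singularities of $C$ in which the preimage of $\overline Z$ is a divisor, and let $D$ be a component of this divisor that maps onto $\overline Z$. Near a general point of $D$, choose coordinates $\zeta_1,\dots,\zeta_n$ with $D=\{\zeta_1=0\}$. There $p_i=\zeta_1^{\nu_i}f_i$, where $f_i$ does not vanish and $\nu_i=0$ for $i\in I$. Evaluating the vanishing form on $\partial/\partial\zeta_l$ gives
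$$\sum_{i=1}^n\frac{w_i}{f_i}\frac{\partial f_i}{\partial\zeta_l}=0\qquad(l\ge2).$$
By continuity this holds on $D$, where $w_i=0$ for $i\notin I$. So the form in (\ref{eqiso}) pulls back to zero on $D$. Since $D\to\overline Z$ is generically a submersion, the claim follows.

Equation (\ref{eqiso}) says that $\sum_{i\in I}\phi_i\,dp_i=0$. We also have $\sum_{i\in I}\phi_ip_i=-w_+=0$. Differentiating this and subtracting gives $\sum_{i\in I}p_i\,d\phi_i=0$. Hence $d\phi$ fails to be surjective on a dense open subset of $Z$, and $\phi$ is not dominant.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}.}

Integrals over $C$ are taken over its smooth part. We need Lelong's theorem \cite[Chapter 0, Section 2]{GH}: $C$ has locally finite volume, and $\int_Cd\Psi=0$ for every smooth compactly supported $(2n-1)$-form $\Psi$ on $\CC^{2n}$.

\begin{proof}
If $X=H$, then $\cT$ is the identity and both sides equal $(1-z)^{-n}$. Assume that $X\neq H$. On $C$, write $u=p+w$ and $\langle p,u\rangle=\sum p_i\bar u_i$. Since $C$ is a closed cone and $\Phi^{-1}(0)=\{0\}$, there is $\kappa\ge1$ such that
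\begin{equation}
\label{eqkappa}
|p|^2+|w|^2\le\kappa^2|u|^2\quad\text{on }C.
\end{equation}
It suffices to prove the lemma for real $z$ with $0\le z<1/\kappa$.

Consider the holomorphic vector field
$$K=(1-z)\sum_ip_i\frac{\partial}{\partial p_i}+\sum_iw_i\frac{\partial}{\partial w_i}.$$
It is tangent to $C$, because $C$ is invariant under separate scalings of $p$ and $w$. For $0\le s\le1$, put
$$\theta_0=\sum_i\bar u_i\,du_i,\qquad\theta_1=\sum_i(\bar p_i\,dp_i+\bar w_i\,dw_i),\qquad\theta_s=(1-s)\theta_0+s\theta_1,$$
and let $h_s=\theta_s(K)$. Explicitly,
$$h_0=|u|^2-z\langle p,u\rangle,\qquad h_1=(1-z)|p|^2+|w|^2.$$
By (\ref{eqkappa}), there is $\varepsilon>0$ such that $\operatorname{Re}h_s\ge\varepsilon(|p|^2+|w|^2)$ on $C$ for all $s$. The volume of the cone $C$ inside a ball grows polynomially with the radius. Therefore
$$J(s):=\frac{1}{n!\,(2\pi\mathrm{i})^n}\int_Ce^{-h_s}(d\theta_s)^n$$
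converges and may be differentiated under the integral sign. We show that $J(0)$ and $J(1)$ are the two sides of the lemma, and that $J$ is constant.

\smallskip
\textit{The value $J(0)$.} The monomials $u^k/\sqrt{k!}$ are orthonormal for the Gaussian probability measure
$$d\gamma=\frac{e^{-|u|^2}(d\theta_0)^n}{n!\,(2\pi\mathrm{i})^n}$$
on $\CC^n$. Outside sets of measure zero, $\Phi$ is a holomorphic covering map. By the multinomial theorem,
$$\tr(\cT|\cH_j)=\sum_{k_+=j}\frac1{k!}\int_{\CC^n}(\cT p^k)(u)\,\bar u^k\,d\gamma=\int_C\frac{\langle p,u\rangle^j}{j!}\,\Phi^*d\gamma.$$
Multiply by $z^j$ and sum over $j$. Since $z|\langle p,u\rangle|\le z\kappa|u|^2$ and $z\kappa<1$, dominated convergence gives $\sum_j\tr(\cT|\cH_j)z^j=J(0)$.

\smallskip
\textit{The function $J$ is constant.} Write $h=h_s$, $\Omega=d\theta_s$ and $\eta=\theta_1-\theta_0$. The form $\eta$ has type $(1,0)$, the form $\Omega$ has type $(1,1)$, and the contraction of $\Omega$ with $K$ is $-\bar\partial h$. As $\dim C=n$, forms of holomorphic degree $n+1$ vanish on $C$. In particular,
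$$\eta\wedge\Omega^n=0\qquad\text{and}\qquad\partial h\wedge\eta\wedge\Omega^{n-1}=0\qquad\text{on }C.$$
Contracting the first identity with the tangent field $K$, and then using the second, we get
$$\eta(K)\,\Omega^n=n\,\bar\partial h\wedge\eta\wedge\Omega^{n-1}=n\,dh\wedge\eta\wedge\Omega^{n-1}.$$
Consequently, on $C$,
$$\frac{\partial}{\partial s}\big(e^{-h}\Omega^n\big)=e^{-h}\big(n\,d\eta\wedge\Omega^{n-1}-\eta(K)\,\Omega^n\big)=n\,d\big(e^{-h}\eta\wedge\Omega^{n-1}\big).$$
The form $e^{-h}\eta\wedge\Omega^{n-1}$ is smooth on $\CC^{2n}$, and both it and its differential have Gaussian decay along $C$. Multiply it by a smooth cutoff function, apply Lelong's theorem, and dilate the cutoff to infinity. This yields $J'(s)=0$.

\smallskip
\textit{The value $J(1)$.} Remove from $C$ the null set on which $p=0$ or $w=0$. What remains is a $(\CC^*)^2$-bundle over $[C]$. Put
$$r=|p|^2,\qquad\varphi=\frac{1}{2\pi r}\operatorname{Im}\sum_i\bar p_i\,dp_i,\qquad\sigma=d\varphi=\frac{\mathrm{i}}{2\pi}\partial\bar\partial\log r,$$
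and define $r',\varphi',\sigma'$ from $w$ in the same way. The form $\varphi$ has integral $1$ over each circle $\{e^{\mathrm{i}t}p\}$. The forms $\sigma$ and $\sigma'$ are the pullbacks of the Fubini--Study forms that represent the two hyperplane classes, so
$$\int_{[C]}\sigma^a\wedge(\sigma')^{n-2-a}=\delta_a.$$
Now
$$\frac{d\theta_1}{2\pi\mathrm{i}}=dr\wedge\varphi+r\sigma+dr'\wedge\varphi'+r'\sigma',$$
and any product of more than $n-2$ factors $\sigma,\sigma'$ vanishes on $C$. Hence
$$\frac{(d\theta_1)^n}{n!\,(2\pi\mathrm{i})^n}=dr\wedge\varphi\wedge dr'\wedge\varphi'\wedge\frac{(r\sigma+r'\sigma')^{n-2}}{(n-2)!}.$$
Integrating along the fibres gives
$$J(1)=\sum_a\delta_a\int_0^\infty\frac{r^ae^{-(1-z)r}}{a!}\,dr\int_0^\infty\frac{(r')^{n-2-a}e^{-r'}}{(n-2-a)!}\,dr'=\sum_a\frac{\delta_a}{(1-z)^{a+1}}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thmB}.}

Let $L_\CC$ be the complexification of $L$, and let $C_L$ be the variety $C$ built from the cone $L_\CC$. We use three known facts.
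\begin{itemize}
\item The bidegrees of $C_L$ are $b_0,\dots,b_d$. This is the formula of Denham, Garrousian and Schulze \cite[Theorem 1.1]{DGS}, in the form given in \cite[Section 2.5]{HUH}.
\item The number of regions is $(-1)^{d+1}\chi(-1)=\sum_a2^{a+1}b_a$ \cite{ZAS}.
\item A reflection arrangement has $\chi(z)=\prod_j(z-\mu_j)$ \cite[Chapter 6]{OT}.
\end{itemize}
The description of the critical points in \cite{FSW} will be recovered along the way.

\begin{proof}
Write $q^2=q\star q$. Squaring is a finite map, so $\hX=\{q^2:q\in L_\CC\}$ is a closed irreducible cone, and $X=\hX\cap H$ is a model of dimension $d$. Let $G$ be the group of sign vectors $\epsilon\in\{\pm1\}^n$ with $\epsilon\star L=L$.

For generic $q\in L_\CC$, the square roots of $q^2$ in $L_\CC$ form the orbit $G\star q$, and $T_{q^2}\hX=q\star L_\CC$. So the space $W_{q^2}$ for $\hX$ equals the space $W_q$ for $L_\CC$. It follows that $(q,w)\mapsto(q^2,w)$ maps $C_L$ onto $C$ with degree $|G|$. If $L\ne\RR^n$, the induced map $[C_L]\to[C]$ has degree $|G|/2$, and pulls hyperplanes in $p$ back to quadrics in $q$. Therefore
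\begin{equation}
\label{eqsq}
|G|\,\delta_a=2^{a+1}b_a.
\end{equation}
This also holds for $L=\RR^n$, where $X=H$ and $|G|=2^n$. By (\ref{eqdeg}), the number of regions is $|G|\deg C$.

Let $u\in H$ be generic with positive coordinates. The function $\prod|q_i|^{u_i}$ vanishes on the hyperplanes, so it attains its maximum over the unit vectors of a region $R$ at some $q_R\in R$. By Lagrange's rule, at $q=q_R$ there is a scalar $\lambda$ with
$$\sum_iu_iv_i/q_i=\lambda\sum_iq_iv_i\qquad(v\in L).$$
Taking $v=q$ gives $\lambda=1$, so $(q_R,u-q_R^2)\in C_L$. We have found $|G|\deg C$ distinct points of $C_L$ above $u$. Since $u$ is generic, there are $|G|N$ such points in all. As $N\le\deg C$, we conclude that $N=\deg C$. Thus $X$ is nondegenerate, and the vectors $q_R^2$ list each point of $\Crit(u)$ exactly $|G|$ times.

Now let such $u$ tend to $k/m$ along a sequence for which each $q_R$ converges, say to $q_R^*\in\overline R$. For every unit vector $q\in R$,
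$$\prod_i|q_i|^{u_i}\le\prod_i|q_{R,i}|^{u_i}\le\prod_{i:\,k_i>0}|q_{R,i}|^{u_i}.$$
Passing to the limit shows that $(q_R^*)^{2k}=\sup_{p\in P(R)}p^k$. Hence
$$\sum_RS_{P(R)}(m)=|G|\,\xi_X(m),$$
and the first formula follows from Theorem \ref{thmA}(i) and (\ref{eqsq}).

For the second formula, take $L=\{(\langle\beta_i,v\rangle)_i:v\in\RR^{d+1}\}$. The group $\Gamma$ acts on $L$ by signed permutations of the coordinates, and transitively on the regions. So $S_{P(R)}=S_{P(\Gamma)}$ for every $R$. Finally, $\sum_a2^{a+1}b_az^{a+1}=\prod_j(2z+\mu_j-1)$, and the value of this polynomial at $z=1$ is the number of regions.
\end{proof}

\subsection{Conclusion.}

In dimension two, the results take the form of Lacasse's identity.

\begin{theorem}
\label{mainthm}
Let $m\ge1$.
\begin{enumerate}[\upshape(i)]
\item Every nondegenerate model $X$ of dimension two satisfies
$$\xi_X(m)=(\deg X)\big(\xi(m)+m\big)+\delta_1\,\xi(m)+\delta_0.$$
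The mean $\xi_X(m)/N$ equals $\xi(m)+m$ if and only if $X$ is toric.
\item If $\dim L=3$ and the $n$ planes divide $L$ into $r$ regions, then
$$\sum_RS_{P(R)}(m)=8m+4(n-1)\big(\xi(m)-1\big)+r.$$
\item If $\Gamma$ has rank three and exponents $1,\mu,\nu$, then
$$S_{P(\Gamma)}(m)=\frac{4m+2(\mu+\nu)\,\xi(m)+(\mu-1)(\nu-1)}{(\mu+1)(\nu+1)}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=2$ in Theorems \ref{thmA} and \ref{thmB}, and use (\ref{eqYL}). In (ii) we have $\chi(z)=z^3-nz^2+\cdots$, so $b_2=1$, $b_1=n-3$ and $r=8+4(n-3)+2b_0$.
\end{proof}

The identity $\xi_2(m)=\xi(m)+m$ is the case $n=3$ of (i) and of (ii), and the case $\mu=\nu=1$ of (iii). For the tetrahedral and icosahedral groups, (iii) gives $(2m+5\xi(m)+1)/6$ and $(m+7\xi(m)+8)/15$.

\begin{remark}
The conic $p\propto(1,ct,t^2)$, with $c\ne0,\pm2$, shows the cancellation behind Theorem \ref{thmA}. It is a nondegenerate toric model with $N=2$. For $m=1$, the six critical values add up to
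$$2\Big(1+\frac{4}{4-c^2}\Big)+\frac{c}{2+c}-\frac{c}{2-c}=4=2\xi(1).$$
At $c=2$, which is the Hardy--Weinberg model, one critical point escapes to infinity. The remaining one gives $\xi(2m)$ instead of $2\xi(m)$, so nondegeneracy cannot be dropped from Theorem \ref{thmA}(i).
\end{remark}

\begin{remark}
For a general model, $\xi_X$ includes critical points outside the probability simplex, and we do not claim that it bounds a Shtarkov sum. In Theorem \ref{thmB}, on the other hand, every term is a true maximum. The definition of $S_{P(\Gamma)}(m)$ involves $\binom{m+n-1}{n-1}$ optimization problems, and the theorem, combined with the single sums for the $\xi_a$, replaces them by $m+1$ rational terms.
\end{remark}

\bibliographystyle{amsplain}

\begin{thebibliography}{99}

\bibitem{ABB}
C. Am\'endola, N. Bliss, I. Burke, C.R. Gibbons, M. Helmer, S. Ho\c{s}ten, E.D. Nash, J.I. Rodriguez, D. Smolkin,
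The maximum likelihood degree of toric varieties,
\textsl{J. Symbolic Comput.}, \textbf{92} (2019), 222--242.

\bibitem{BOT}
R. Bott,
Vector fields and characteristic numbers,
\textsl{Michigan Math. J.}, \textbf{14} (1967), 231--244.

\bibitem{CPY}
W.Y.C. Chen, J.F.F. Peng, H.R.L. Yang,
Decomposition of triply rooted trees,
\textsl{Electron. J. Combin.}, \textbf{20} (2013).

\bibitem{CW}
S. Cooper, S. Waldron,
The eigenstructure of the Bernstein operator,
\textsl{J. Approx. Theory}, \textbf{105} (2000), 133--165.

\bibitem{DGS}
G. Denham, M. Garrousian, M. Schulze,
A geometric deletion-restriction formula,
\textsl{Adv. Math.}, \textbf{230} (2012), 1979--1994.

\bibitem{DHOST}
J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels, R.R. Thomas,
The Euclidean distance degree of an algebraic variety,
\textsl{Found. Comput. Math.}, \textbf{16} (2016), 99--149.

\bibitem{FSW}
H. Friedman, B. Sturmfels, M. Wiesmann,
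Squared linear models,
arXiv preprint, 2025.

\bibitem{FUL}
W. Fulton,
\textsl{Intersection Theory},
2nd ed., Springer, Berlin, 1998.

\bibitem{GLL}
P. Germain, A. Lacasse, F. Laviolette, M. Marchand,
PAC-Bayesian learning of linear classifiers,
In \textsl{Proceedings of the 26th International Conference on Machine Learning}, 2009, 353--360.

\bibitem{GLLMR}
P. Germain, A. Lacasse, F. Laviolette, M. Marchand, J.-F. Roy,
Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm,
\textsl{J. Mach. Learn. Res.}, \textbf{16} (2015), 787--860.

\bibitem{GES}
I.M. Gessel,
Lagrange inversion,
\textsl{J. Combin. Theory Ser. A}, \textbf{144} (2016), 212--249.

\bibitem{GH}
P. Griffiths, J. Harris,
\textsl{Principles of Algebraic Geometry},
Wiley, New York, 1978.

\bibitem{GR}
F.R. Guo, T.S. Richardson,
Chernoff-type concentration of empirical probabilities in relative entropy,
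\textsl{IEEE Trans. Inform. Theory}, \textbf{67} (2021), 549--558.

\bibitem{HUH}
J. Huh,
$h$-vectors of matroids and logarithmic concavity,
\textsl{Adv. Math.}, \textbf{270} (2015), 49--59.

\bibitem{HS}
J. Huh, B. Sturmfels,
Likelihood geometry,
In \textsl{Combinatorial Algebraic Geometry}, Lecture Notes in Math. 2108, Springer, 2014, 63--117.

\bibitem{KS}
C.J. Klivans, E. Swartz,
Projection volumes of hyperplane arrangements,
\textsl{Discrete Comput. Geom.}, \textbf{46} (2011), 417--426.

\bibitem{KM}
P. Kontkanen, P. Myllym\"aki,
A linear-time algorithm for computing the multinomial stochastic complexity,
\textsl{Inform. Process. Lett.}, \textbf{103} (2007), 227--233.

\bibitem{LAC}
A. Lacasse,
\textsl{Bornes PAC-Bayes et algorithmes d'apprentissage},
Ph.D. Thesis, Universit\'e Laval, 2010.

\bibitem{MRWW}
L.G. Maxim, J.I. Rodriguez, B. Wang, L. Wu,
Logarithmic cotangent bundles, Chern-Mather classes, and the Huh-Sturmfels involution conjecture,
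arXiv:2202.00554.

\bibitem{OT}
P. Orlik, H. Terao,
\textsl{Arrangements of Hyperplanes},
Springer, Berlin, 1992.

\bibitem{PIT}
J. Pitman,
Forest volume decompositions and Abel--Cayley--Hurwitz multinomial expansions,
\textsl{J. Combin. Theory Ser. A}, \textbf{98} (2002), 175--191.

\bibitem{PRO}
H. Prodinger,
An identity conjectured by Lacasse via the tree function,
\textsl{Electron. J. Combin.}, \textbf{20} (2013).

\bibitem{RIO}
J. Riordan,
\textsl{Combinatorial Identities},
Wiley, New York, 1968.

\bibitem{ROS}
W. Rossmann,
Equivariant multiplicities on complex varieties,
\textsl{Ast\'erisque}, \textbf{173--174} (1989), 313--330.

\bibitem{SHT}
Yu.M. Shtarkov,
Universal sequential coding of single messages,
\textsl{Probl. Inf. Transm.}, \textbf{23} (1987), 175--186.

\bibitem{SUN}
Y. Sun,
A simple proof of an identity of Lacasse,
\textsl{Electron. J. Combin.}, \textbf{20} (2013).

\bibitem{YL}
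M. Younsi, A. Lacasse,
A combinatorial conjecture from PAC-Bayesian machine learning,
arXiv preprint, June 2020. See also M. Younsi, arXiv:1209.0824.

\bibitem{ZAS}
T. Zaslavsky,
Facing up to arrangements: face-count formulas for partitions of space by hyperplanes,
\textsl{Mem. Amer. Math. Soc.}, no. 154 (1975).

\end{thebibliography}

\end{document}
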